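\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\vs}{v^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\oracle}{\textsc{Oracle}}
\newcommand{\refute}{\textsc{Refute}}
\newcommand{\true}{\textsc{True}}
\newcommand{\false}{\textsc{False}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Disagreement-Based Combinatorial Pure Exploration:\\ A Short Proof by Alternating Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the fixed confidence theorem of Cao and Krishnamurthy for combinatorial pure exploration. The theorem says that a polynomial time learner with a linear optimization oracle can find the best member of a family of subsets of $K$ arms, with a sample complexity governed by normalized gaps and by the growth rate of the family. The original proof solves an exponentially large linear program by online learning. We replace that step with two alternating oracle calls. By the triangle inequality, each alternation either settles an arm with a large gap or shrinks a Hamming distance by a factor of $2/3$. The whole proof takes about a page, and the only outside fact it uses is the sub-Gaussian tail bound. It also halves the leading constant and reduces the cost of testing an arm at accuracy $\eps$ from $\tilde O(K^6/\eps^4)$ oracle calls to $O(\log K)$.
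\end{abstract}

\section{Introduction}

Choosing a matching, a path or a spanning tree is a routine optimization task when the edge weights are known. When they can only be measured with noise, one must also decide which edges to measure. \emph{Combinatorial pure exploration}~\citep{chen14} models this decision. A learner draws samples from $K$ arms with unknown means, and must find the set of largest total mean in a family $\Vcal$. The family is usually too large to list, so the learner reaches it through a linear optimization oracle.

\citet{ck} proved that an oracle-efficient learner can match the minimax rate of uniform sampling, up to logarithmic factors, while spending fewer samples on arms with large gaps. Their statistical idea is simple, but making it efficient takes a long argument. They relax the set of plausible optima to a polytope with exponentially many constraints, and test its feasibility by running Follow-the-Perturbed-Leader (FTPL)~\citep{kv} inside the Plotkin--Shmoys--Tardos scheme~\citep{pst}. They must then control the error from sampling the FTPL distribution, and the bias from inserting artificial observations for unqueried arms. We show that the guarantee needs none of these steps.

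\paragraph{Our Contributions.}
\begin{enumerate}
\item We give a deterministic test that settles whether an arm with a large gap belongs to the optimal set, using $O(\log K)$ oracle calls (Theorem~\ref{thm:test}).
\item We place the test in a plain elimination loop and obtain all three parts of the main theorem of~\citep{ck}: correctness, polynomial time, and the explicit sample bound (Theorem~\ref{thm:main}). The assumptions are the same. The algorithm that attains the guarantee is different, and this is the source of the simplification.
\end{enumerate}

\paragraph{Our Techniques.}
Following~\citep{ck}, say that $u$ \emph{beats} $v$ if the empirical value of $u$ exceeds that of $v$ by more than $\eps$ times their Hamming distance. With high probability nothing beats the optimum $\vs$. To rule out the value $b\in\{0,1\}$ for arm $a$, it is therefore enough to find one $u$ that beats every $v$ with $v(a)=b$. Checking a given $u$ costs one oracle call. When $a$ has a large gap, $u=\vs$ works, but we do not know $\vs$, and the empirical maximizer can fail.

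We search in the most direct way. Given a challenger $v$ with $v(a)=b$, we take the $u$ that does best against it, then the challenger that does best against $u$, and so on. Best responses can cycle in a general zero-sum game. Here, if $a$ has a large gap, every unbeaten challenger is closer to $\vs$ than the previous one by a constant factor. No challenger equals $\vs$, so the search succeeds in $O(\log K)$ steps.

\section{Preliminaries}

Arm $a\in[K]$ yields independent samples from a distribution with mean $\mu(a)\in[-1,1]$. The distribution is sub-Gaussian: $\mathbb{E}\,e^{s(X-\mu(a))}\le e^{s^2/2}$ for all real $s$. The decision set $\Vcal\subseteq\{0,1\}^K$ has at least two members, and $\vs\triangleq\argmax_{v\in\Vcal}\inner{\mu}{v}$ is unique. Given $\delta\in(0,1)$, the learner queries arms sequentially and must output $\vs$ with probability at least $1-\delta$. For any $c\in\mathbb{R}^K$ it may call
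\[
\oracle(c)\in\argmax_{v\in\Vcal}\inner{c}{v}.
\]
We write $d$ for Hamming distance. On binary vectors it is affine in each argument separately:
\begin{equation}\label{eq:affine}
d(u,v)=\inner{\mathbf 1}{u+v}-2\inner{u}{v}.
\end{equation}

\paragraph{Complexity measures.}
We use the parameters of~\citep{ck}. The gaps of a set $v\ne\vs$ and of an arm $a$ are
\[
\Delta_v\triangleq\frac{\inner{\mu}{\vs-v}}{d(v,\vs)}\in(0,1],
\qquad
\Delta_a\triangleq\min_{v\in\Vcal:\ v(a)\ne\vs(a)}\Delta_v .
\]
An arm on which all of $\Vcal$ agrees is never queried, and we leave it out of sums over arms. The growth rate and the minimum distance of $\Vcal$ are
\[
\Phi\triangleq\max_{k\ge1,\ v\in\Vcal}\frac{\log|\{u\in\Vcal: d(u,v)=k\}|}{k},
\qquad
\Psi\triangleq\min_{u\ne v\in\Vcal}d(u,v).
\]
They satisfy $0\le\Phi\le\log K$ and $1\le\Psi\le K$. As in~\citep{ck}, the learner knows both.

\paragraph{A deviation bound.}
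Imagine that an infinite sequence of samples is drawn for every arm in advance, and that queries reveal them in order. Let $\bar X_t(a)$ be the average of the first $t$ samples of arm $a$, whether or not they are ever revealed. Set
\[
\eps_t\triangleq\sqrt{\frac2t\left(\Phi+\frac{\log(2Kt^2/\delta)}{\Psi}\right)}.
\]
The next lemma is a one-sided form of the normalized regret inequality of~\citep{ck}. We prove it in Appendix~\ref{app:proofs} by their union bound over spheres.

\begin{lemma}[Normalized regret inequality]\label{lem:dev}
With probability at least $1-\delta$,
\[
\inner{\bar X_t-\mu}{v-\vs}\le\eps_t\,d(v,\vs)\qquad\text{for all $t\ge1$ and all $v\in\Vcal$.}
\]
\end{lemma}

\paragraph{Prior results.}
If running time is ignored, short arguments for bounds of this type are known: one lists the surviving sets and deletes those that are beaten. Both the inefficient fixed confidence algorithm of~\citep{ck} and the algorithm of \citet{jj} work this way. The difficulty is oracle efficiency. A footnote in~\citep{ck} mentions the ellipsoid method as an alternative to FTPL, which would still require solving the linear program. \citet{ks} give an efficient algorithm with a bound in terms of Gaussian width. That bound can be much smaller, but it carries extra logarithmic factors, and the proof uses suprema of Gaussian processes, stochastic mirror descent and rounding of experimental designs. The Thompson sampling algorithm of \citet{wz} is also efficient, but its bound depends on $\log|\Vcal|$.

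\paragraph{Related work.}
Most parts of our algorithm have appeared before. The outer loop is successive elimination~\citep{emm}. The elimination criterion and the use of~\eqref{eq:affine} come from~\citep{ck}, as does the remark, made there for the inefficient algorithm, that nested survivor sets need no artificial observations. \citet{chen14} accept and reject arms permanently and simulate the resulting constraints with large weights; see also~\citep{bs}. Our choice of challenger is a constrained version of the step in their CLUCB algorithm. Choosing a separate comparator for each suboptimal set is an idea of \citet{gab}. What we add is the alternation and its contraction argument, which to our knowledge are new in this problem.

\section{Results}

Algorithm~\ref{alg:main} fixes the coordinates of $\vs$ one at a time. Its survivors always form a \emph{face} of $\Vcal$, meaning a nonempty set of the form
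\[
\Fcal=\{v\in\Vcal: v(a)=b_a\text{ for all }a\in S\},
\]
which is stored as the list of fixed bits $(b_a)_{a\in S}$. Let $A(\Fcal)$ be the set of arms on which the members of $\Fcal$ disagree. Each round queries these arms and then tries to refute each value of each of them, using Algorithm~\ref{alg:test}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Fixed confidence elimination}\label{alg:main}
\begin{algorithmic}[1]
\State $\Fcal\gets\Vcal$
\For{$t=1,2,\dots$}
\State $A_t\gets A(\Fcal)$. If $A_t=\emptyset$, \Return the only member of $\Fcal$
\State Query each arm in $A_t$ once
\State Let $\hat\mu_t(a)$ be the average of all observations of $a$ if $a\in A_t$, and $0$ otherwise
\For{$a\in A_t$ and $b\in\{0,1\}$}
\State If $a\in A(\Fcal)$ and $\refute(\Fcal,a,b,\hat\mu_t,\eps_t)$, set $\Fcal\gets\{v\in\Fcal: v(a)\ne b\}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

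\begin{algorithm}[ht]
\caption{$\refute(\Fcal,a,b,\hat\mu,\eps)$}\label{alg:test}
\begin{algorithmic}[1]
\State Write $f(v)=\inner{\hat\mu}{v}$, \ $\Fcal_b=\{v\in\Fcal: v(a)=b\}$, \ $R=1+\lfloor\log_{3/2}K\rfloor$
\State Take any $v_0\in\Fcal_b$
\For{$i=1,\dots,R$}
\State $u_i\gets\argmax_{u\in\Fcal}\ f(u)-\eps\,d(u,v_{i-1})$
\State $v_i\gets\argmax_{v\in\Fcal_b}\ f(v)+\eps\,d(u_i,v)$
\State If $f(v_i)+\eps\,d(u_i,v_i)<f(u_i)$, \Return \true
\EndFor
\State \Return \false
\end{algorithmic}
\end{algorithm}

\paragraph{Efficient implementation.}
One oracle call maximizes $\inner{c}{v}$ over a face. For each $a\in S$, add $M=\|c\|_1+1$ to $c(a)$ if $b_a=1$, and subtract $M$ if $b_a=0$. Violating a fixed bit then costs $M$, which exceeds the range of $\inner{c}{\cdot}$ on $\{0,1\}^K$. By~\eqref{eq:affine}, each maximization in Algorithm~\ref{alg:test} is therefore one call, and so is finding $v_0$. Two calls, maximizing $v(a)$ and $-v(a)$, decide whether $a\in A(\Fcal)$.

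We state the guarantee for the test first. It involves no probability.

\begin{theorem}[Refuting a value]\label{thm:test}
Let $\Fcal$ be a face, $a\in A(\Fcal)$, $b\in\{0,1\}$ and $\eps>0$. Algorithm~\ref{alg:test} makes at most $2R+1=O(\log K)$ oracle calls. Suppose that
\begin{equation}\label{eq:good}
\vs\in\Fcal\qquad\text{and}\qquad\inner{\hat\mu-\mu}{v-\vs}\le\eps\,d(v,\vs)\quad\text{for all }v\in\Fcal.
\end{equation}
\begin{enumerate}
\item[(i)] If $\vs(a)=b$, the algorithm returns \false.
\item[(ii)] If $\vs(a)\ne b$ and $\eps\le\Delta_a/5$, the algorithm returns \true.
\end{enumerate}
\end{theorem}

The sample bound in the main theorem of~\citep{ck} is $\sum_a B_a$, where
\[
B_a\triangleq\frac{144}{\Delta_a^2}\left(\Phi+\frac{2\log(144/(\Delta_a^2\Psi))+2\log(K\pi^2/\delta)}{\Psi}\right).
\]

\begin{theorem}[Fixed confidence guarantee]\label{thm:main}
For every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $\vs$ and queries each arm $a$ at most $\lceil B_a/2\rceil\le\max\{1,B_a\}$ times. A run with $N$ queries makes $O(K+N\log K)$ oracle calls, with $O(K)$ arithmetic operations per call. On the same event, the running time is thus polynomial in $K$, $\max_a\Delta_a^{-1}$ and $\log(1/\delta)$.
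\end{theorem}

The total is at most $\sum_aB_a$ when every $B_a\ge1$, and it is always at most $\frac12\sum_aB_a$ apart from the first query of each arm. The formula printed in~\citep{ck} omits the rounding, although the algorithm there also begins by querying every arm. Some rounding is necessary: Section~\ref{sec:examples} shows that without it the formula is out of reach for every algorithm.

Appendix~\ref{app:proofs} contains the complete proofs. In outline, Lemma~\ref{lem:dev} supplies~\eqref{eq:good} at every call. Part~(i) then keeps $\vs$ among the survivors, and part~(ii) retires arm $a$ once $\eps_t\le\Delta_a/5$.

\section{Examples and Comparisons}\label{sec:examples}

Nothing in this section is used in the proofs.

\paragraph{Comparison with~\citet{ck}.}
The two arguments share the union bound behind Lemma~\ref{lem:dev}. Their other steps compare as follows.
\begin{center}
\begin{tabular}{lll}
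\toprule
Step & Proof in~\citep{ck} & This proof\\
\midrule
Survivors & polytope with $|\Vcal|$ constraints & list of fixed bits\\
Unqueried arms & artificial samples, bias argument & cancel in differences\\
Concentration & martingale & independent sum\\
Testing an arm & reduction of an LP to online learning & alternating best responses\\
Analysis of the test & FTPL regret and sampling error & triangle inequality\\
Calls per test & $\tilde O(K^6/\eps^4)$, randomized & $O(\log K)$, deterministic\\
\bottomrule
\end{tabular}
\end{center}
Their subroutine approximately solves the linear program whether or not the arm has a large gap. We do not reprove that auxiliary result, because the main theorem does not need it. A test only has to be safe on the true value of an arm and decisive when the gap is large, and the large gap is what makes best responses converge.

\paragraph{The empirical maximizer is not enough.}
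Let $\Vcal=\{\emptyset,\{a\},U\}$, where $|U|=10$ and $a\notin U$. Let $\mu(a)=\hat\mu(a)=-1$, and on $U$ let $\mu=-0.1$ and $\hat\mu=0.1$. Then $\vs=\emptyset$, $\Delta_a=1$, and~\eqref{eq:good} holds with $\eps=0.2$. The empirical maximizer $U$ leads $\{a\}$ by $2$, short of the required margin $\eps\,d(U,\{a\})=2.2$. Algorithm~\ref{alg:test} with $b=1$ instead picks $u_1=\emptyset$ and returns \true.

\paragraph{Rounding is necessary.}
When $\Psi$ is large, $B_a$ can be less than one. Appendix~\ref{app:examples} gives families of $m$ sets for which $\sum_aB_a$ stays bounded as $m$ grows, although each query reveals only one bit. No learner can meet the unrounded bound on these families.

\section{Discussion and Open Problems}

The fixed confidence guarantee of~\citep{ck} follows from a union bound and a contraction. The contraction uses only that $d$ is a metric, and the oracle implementation uses that $d$ is affine in each argument. Two questions remain.
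\begin{itemize}
\item The refined bound of~\citep{ck} uses confidence widths that are nonlinear in $d$. Can an equally simple efficient algorithm attain it?
\item Can challengers be shared across arms and rounds, so that a constant number of oracle calls per query suffices for the same bound?
\end{itemize}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Fix $t$ and $v\ne\vs$, and let $k=d(v,\vs)\ge\Psi$. The quantity $t\inner{\bar X_t-\mu}{v-\vs}$ is a sum of $tk$ independent centered sub-Gaussian variables with variance parameter $1$. Hence
\[
\mathbb{P}\left[\inner{\bar X_t-\mu}{v-\vs}>\eps_tk\right]\le e^{-tk\eps_t^2/2}\le e^{-k\Phi}\,\frac{\delta}{2Kt^2}.
\]
For each $k\in[K]$, at most $e^{k\Phi}$ members of $\Vcal$ lie at distance $k$ from $\vs$. Summing over $v$ and $t$ bounds the failure probability by $\sum_{t\ge1}\delta/(2t^2)<\delta$.
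\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
There is one oracle call for $v_0$, and there are two per iteration. By~\eqref{eq:good}, every $v\in\Fcal$ satisfies
\begin{equation}\label{eq:margin}
f(\vs)-f(v)\ge\inner{\mu}{\vs-v}-\eps\,d(v,\vs).
\end{equation}

(i) Here $\vs\in\Fcal_b$. The choice of $v_i$, followed by~\eqref{eq:margin} at $u_i$ and the optimality of $\vs$, gives
\[
f(v_i)+\eps\,d(u_i,v_i)\ \ge\ f(\vs)+\eps\,d(u_i,\vs)\ \ge\ f(u_i).
\]
So no iteration returns \true.

(ii) Let $r_i=d(v_i,\vs)$. Since $v_i(a)\ne\vs(a)$, we have $1\le r_i\le K$ and $\inner{\mu}{\vs-v_i}\ge\Delta_ar_i\ge5\eps r_i$. Suppose iteration $i$ does not return \true. Then
\[
f(v_i)+\eps\,d(u_i,v_i)\ \ge\ f(u_i)\ \ge\ f(\vs)-\eps r_{i-1}+\eps\,d(u_i,v_{i-1}),
\]
where the second inequality holds because $\vs$ was a candidate for $u_i$. We combine~\eqref{eq:margin} with this display and then apply the triangle inequality twice:
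\begin{align*}
4\eps r_i\ \le\ f(\vs)-f(v_i)
&\le\eps\bigl(r_{i-1}+d(u_i,v_i)-d(u_i,v_{i-1})\bigr)\\
&\le\eps\bigl(r_{i-1}+d(v_{i-1},v_i)\bigr)\ \le\ \eps\,(2r_{i-1}+r_i).
\end{align*}
Thus $r_i\le\frac23r_{i-1}$. If no iteration returned \true, we would have $1\le r_R\le(2/3)^RK<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A bit is fixed only when both of its values occur in $\Fcal$, so $\Fcal$ is always a face. Work on the event of Lemma~\ref{lem:dev}.

\emph{Correctness.} Since $\Fcal$ only shrinks, every arm of $A_t$ is queried in each of the rounds $1,\dots,t$. Hence $\hat\mu_t=\bar X_t$ on $A_t$. Consider a call to \refute{} in round $t$ at which $\vs\in\Fcal$. For each $v\in\Fcal$ the vector $v-\vs$ is supported on $A_t$, so~\eqref{eq:good} holds with $\hat\mu_t$ and $\eps_t$. By Theorem~\ref{thm:test}(i), this call does not remove $\vs$. By induction, $\vs$ always survives and~\eqref{eq:good} holds at every call.

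\emph{Sample complexity.} Fix $a\in A_1$ and put $c=144/(\Delta_a^2\Psi)$, so that
\[
\frac{\Delta_a^2B_a}{144}=\Phi+\frac{2\log(cK\pi^2/\delta)}{\Psi}.
\]
This is positive because $cK\ge144$. Let $t=\lceil B_a/2\rceil$. The inequality $\log x\le x/e$ gives
\[
\log\frac{2Kt^2}{\delta}=\log\frac{2Kc^2}{\delta}+2\log\frac tc\le2\log\frac{cK\pi^2}{\delta}+\frac{2t}{ec},
\]
and therefore
\[
\eps_t^2\le\frac2t\cdot\frac{\Delta_a^2B_a}{144}+\frac{4}{ec\Psi}\le\frac{\Delta_a^2}{36}\left(1+\frac1e\right)<\frac{\Delta_a^2}{25}.
\]
Suppose $a$ is still queried in round $t$. When the inner loop reaches the pair $(a,1-\vs(a))$, either $a\notin A(\Fcal)$ already, or the bit is fixed by Theorem~\ref{thm:test}(ii). So $a$ is queried at most $t$ times. This holds for every arm, so the algorithm stops, and its only survivor is $\vs$.

\emph{Running time.} Computing $A_1$ and the final output takes $O(K)$ oracle calls. Round $t$ makes $|A_t|$ queries and $O(|A_t|\log K)$ calls, including those that compute $A_{t+1}\subseteq A_t$. Preparing a call and evaluating its answer take $O(K)$ arithmetic operations.
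\end{proof}

\section{Calculations for examples}\label{app:examples}

We show that no learner can guarantee the unrounded bound $\sum_aB_a$ on all instances. Fix $\delta$ and let $m\ge2$. Take one arm for each nonempty proper subset of $[m]$, and for each $i\in[m]$ a further block of $i$ arms. Let $v_i$ consist of the subsets containing $i$ together with the $i$th block, and let $\Vcal=\{v_1,\dots,v_m\}$. For $i\ne j$ we have $d(v_i,v_j)=2^{m-1}+i+j$. The distances from any one $v_i$ are distinct, so $\Phi=0$. Also $K\le2^{m+1}\le4\Psi$.

In instance $i$, arm $a$ always returns $2v_i(a)-1$. Then $\vs=v_i$ and every gap equals $1$, so
\[
\sum_aB_a=\frac{288K}{\Psi}\log\frac{144\pi^2K}{\Psi\delta}\le L\triangleq1152\log\frac{576\pi^2}{\delta}.
\]
Once its internal randomness is fixed, a learner is a binary decision tree on these instances, and it has at most $2^L$ leaves of depth at most $L$. On some instance, it therefore outputs $\vs$ within $L$ queries with probability at most $2^L/m$. This tends to zero as $m$ grows.

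\begin{thebibliography}{10}

\bibitem[Ben-David and Sabato(2022)]{bs}
Noa Ben-David and Sivan Sabato.
\newblock A fast algorithm for PAC combinatorial pure exploration.
\newblock In \emph{AAAI Conference on Artificial Intelligence}, 2022. arXiv:2112.04197.

\bibitem[Cao and Krishnamurthy(2019)]{ck}
Tongyi Cao and Akshay Krishnamurthy.
\newblock Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm.
\newblock In \emph{Conference on Learning Theory}, PMLR 99:558--588, 2019. arXiv:1711.08018.

\bibitem[Chen et~al.(2014)]{chen14}
Shouyuan Chen, Tian Lin, Irwin King, Michael~R. Lyu, and Wei Chen.
\newblock Combinatorial pure exploration of multi-armed bandits.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Even-Dar et~al.(2006)]{emm}
Eyal Even-Dar, Shie Mannor, and Yishay Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
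\newblock \emph{Journal of Machine Learning Research}, 2006.

\bibitem[Gabillon et~al.(2016)]{gab}
Victor Gabillon, Alessandro Lazaric, Mohammad Ghavamzadeh, Ronald Ortner, and Peter Bartlett.
\newblock Improved learning complexity in combinatorial pure exploration bandits.
\newblock In \emph{Artificial Intelligence and Statistics}, 2016.

\bibitem[Jain and Jamieson(2019)]{jj}
Lalit Jain and Kevin Jamieson.
\newblock A new perspective on pool-based active classification and false-discovery control.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:2008.06555.

\bibitem[Kalai and Vempala(2005)]{kv}
Adam Kalai and Santosh Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock \emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Katz-Samuels et~al.(2020)]{ks}
Julian Katz-Samuels, Lalit Jain, Zohar Karnin, and Kevin Jamieson.
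\newblock An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.11685.

\bibitem[Plotkin et~al.(1995)]{pst}
Serge~A. Plotkin, David~B. Shmoys, and \'Eva Tardos.
\newblock Fast approximation algorithms for fractional packing and covering problems.
\newblock \emph{Mathematics of Operations Research}, 1995.

\bibitem[Wang and Zhu(2022)]{wz}
Siwei Wang and Jun Zhu.
\newblock Thompson sampling for (combinatorial) pure exploration.
\newblock In \emph{International Conference on Machine Learning}, 2022. arXiv:2206.09150.

\end{thebibliography}

\end{document}
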